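# The Optimal Sample Size for Robust Estimation of Structured, Heavy Tailed, Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halder and Michailidis obtained error bounds for robust penalized regression with $\beta$-mixing data. For a parameter of squared Gaussian width $d$ and mixing coefficients of order $\exp(-k^\gamma)$, they need about $d^{1/\gamma+1/2}$ observations. We determine the correct sample size. With failure probability $e^{-L}$, the iid Gaussian rate $\sqrt{(d+L)/n}$ is attained once $n\gtrsim \mathsf t\,(d+\Psi(L))$, where $\mathsf t$ is the mixing time. Here $\Psi(L)$ equals $L^{1/\gamma}$, $L\log(eL)$ or $L$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$, and it equals $e^{L/a}$ for coefficients of order $k^{-a}$. Thus the complexity enters linearly even under polynomial mixing. The constants are dimension free, the predictors need one moment, and the noise needs none. For sparse regression we prove matching lower bounds in all four regimes. We also obtain an additive sample size condition for the penalized Huber estimator itself. The main tool is a coupling that makes all but a small fraction of the data blocks independent.

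## 1 Introduction

High dimensional time series in economics, finance and neuroscience often combine temporal dependence with heavy tails. A basic model for such data is the stochastic regression
$$y_t=x_t^\top\beta^*+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$
where $\{(x_t,\epsilon_t)\}$ is stationary and $\beta^*\in\mathbb R^p$ is sparse, group sparse or otherwise structured. Each equation of a vector autoregression (VAR) has this form.

Let $d$ denote the squared Gaussian width of the structure, so that $d\asymp s\log(ep/s)$ for $s$-sparse vectors. Let $e^{-L}$ be the permitted failure probability. For iid Gaussian data, the error $\sqrt{(d+L)/n}$ is attainable as soon as $n\gtrsim d+L$. We ask how many dependent, heavy tailed observations are needed for the same error.

Halder and Michailidis [8] analyze a weighted Huber estimator with a general norm penalty. Under $\beta$-mixing at rate $\exp(-k^\gamma)$, $\gamma<2$, their main result (Proposition 4.1 there) requires $n\gtrsim d^{1/\gamma+1/2}$. They regard the superlinear power as a limitation of the mixing framework.

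Superlinear conditions also occur for the Lasso with sub-Weibull data [21] and for Huber regression on Markov chains [6]. Other results for heavy tailed dependent data appear in [16, 20]. For weakly sub-Gaussian, possibly misspecified models, Ziemann et al. [23] remove the mixing time from the leading error term. Their burn-in, however, multiplies the complexity by a block length that grows with $L$. For iid data, Bartl and Mendelson [1] obtain Gaussian complexity bounds under fourth moment assumptions.

There are two standard ways to handle mixing. One combines a net with the scalar inequalities of Merlevède, Peligrad and Rio [13, 14]. The other replaces all data blocks by independent copies [22]. With unit mixing time and other constants fixed, the resulting sample sizes compare as follows.

| Approach | $\gamma<1$ | $\gamma=1$ |
|---|---|---|
| Halder and Michailidis, $L\lesssim d$ | $d^{1/\gamma+1/2}$ | $d^{3/2}$ |
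| Net and scalar inequality | $(d+L)^{1/\gamma}$ | $(d+L)\log(d+L)$ |
| Independent blocks | $(d+L)(L+\log n)^{1/\gamma}$ | $(d+L)(L+\log n)$ |
| **This paper (optimal)** | $d+L^{1/\gamma}$ | $d+L\log L$ |

For $\gamma=1/2$ and $L=\sqrt d$, the four entries are $d^{5/2}$, $d^2$, $d^2$ and $d$. Our contributions are the following.

1. We construct an estimator that attains the Gaussian rate, with dimension free constants, at the additive sample size. It covers general structures and polynomial mixing (Proposition 4.1).
2. We show that, for sparse vectors, this sample size is optimal jointly in the complexity, the confidence and the mixing time (Proposition 4.2).
3. We remove the power $1/\gamma+1/2$ for the convex estimator of [8] (Proposition 4.3).

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$. Its unit ball is $\mathbb B_2$, and the unit ball of a norm $\mathcal R$ is $\mathbb B_{\mathcal R}$. We write $\Lambda_{\min}$ for the smallest eigenvalue, set $\operatorname{sgn}(0)=0$, and put $\xi_t=(x_t,\epsilon_t)$. Throughout, $L\ge1$. Unless stated otherwise, $c,C$ are positive constants that depend at most on the mixing exponent $\gamma$ or $a$. They may change between lines.

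## 2 Setting Up the Problem: Preliminaries

### 2.1 The Loss Function and the Weights

Fix a measurable weight $\mathfrak w:\mathbb R^p\to[0,1]$, and set $z_t=\mathfrak w(x_t)x_t$ and $e_t=\mathfrak w(x_t)\epsilon_t$. The estimator of [8], which builds on Loh [10], is
$$\hat\beta_H\in\operatorname*{argmin}_\beta\{\mathcal L_n(\beta)+\lambda_n\mathcal R(\beta)\},\qquad \mathcal L_n(\beta)=\frac1n\sum_{t=1}^n\mathfrak w(x_t)\,\ell\big(\mathfrak w(x_t)(y_t-x_t^\top\beta)\big).\tag{2}$$
The loss $\ell$ is even, convex and differentiable, with $|\ell'|\le\tau$. For some $\mathsf T,\alpha_{\mathsf T}>0$, the function $\ell(u)-\alpha_{\mathsf T}u^2/2$ is convex on $[-\mathsf T,\mathsf T]$. Huber's loss has $\mathsf T=\tau$ and $\alpha_{\mathsf T}=1$.

When discussing (2), and only then, we assume as in [8] that $\|z_t\|\le b_M$ and that
$$\alpha_{RE}=\frac{\alpha_{\mathsf T}}2\Lambda_{\min}\Big(\mathbb E\big[\mathfrak w(x_1)z_1z_1^\top\mathbf 1(|\epsilon_1|\le\mathsf T/2)\big]\Big)>0.$$

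### 2.2 The Penalty and the Parameter Set

**Definition 2.1 (Gaussian width).** For $U\subset\mathbb R^p$, let $w(U)=\mathbb E\sup_{v\in U}g^\top v$, where $g\sim N(0,I_p)$. For a parameter set $\Theta$ with at least two points, put
$$w_\Theta=w\big(\{(\theta-\theta')/\|\theta-\theta'\|:\ \theta,\theta'\in\Theta,\ \theta\ne\theta'\}\big).$$

**Definition 2.2 (Compatibility).** Let $\mathcal C(\theta)$ be the cone generated by the set $\{v:\mathcal R(\theta+v)\le\mathcal R(\theta)+\mathcal R(v)/2\}$. Put $\Phi(\theta)=\sup\{\mathcal R(v):v\in\mathcal C(\theta)\cap\mathbb B_2\}$.

Standard bounds give $w_\Theta^2\le Cs\log(ep/s)$ for $s$-sparse vectors, and $w_\Theta^2\le Cr(p_1+p_2)$ for $p_1\times p_2$ matrices of rank at most $r$.

Every norm penalty also fits this description. Suppose $\Theta\subset\{\theta:\Phi(\theta)\le\rho\}$. If $\theta,\theta'\in\Theta$ and $\mathcal R(\theta')\le\mathcal R(\theta)$, then $\theta'-\theta\in\mathcal C(\theta)$. Hence
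$$\mathcal R(\theta-\theta')\le\rho\|\theta-\theta'\|\ \text{ on }\Theta,\qquad w_\Theta\le w(\mathbb B_2\cap\rho\mathbb B_{\mathcal R})\le\rho\,w(\mathbb B_{\mathcal R}).\tag{3}$$

### 2.3 Temporal Dependence: A Coupling Inequality

**Definition 2.3 (Mixing).** Let $\beta_{\rm mix}(k)$ be the total variation distance between the joint law of $((\xi_t)_{t\le0},(\xi_t)_{t\ge k})$ and the product of its marginals. A stationary process is *$(\phi,\mathsf t)$-mixing*, where $\mathsf t\ge1$, if $\beta_{\rm mix}(k)\le\phi(k/\mathsf t)$ for all $k\ge1$.

We consider the following envelopes $\phi$. The last two columns involve a tolerance $\varepsilon\in(0,1]$.

| $\phi(u)$ | $\Psi(L)$ | $\Psi_\varepsilon(L)$ | $m_\varepsilon$ |
|---|---|---|---|
| $u^{-a}$, $a>0$ | $e^{L/a}$ | $\varepsilon^{-4-2/a}e^{L/a}$ | $\varepsilon^{-1/a}$ |
| $2e^{-u^\gamma}$, $0<\gamma<1$ | $L^{1/\gamma}$ | $\Psi(L/\varepsilon)$ | $\log^{1/\gamma}(e/\varepsilon)$ |
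| $2e^{-u}$ | $L\log(eL)$ | $\Psi(L/\varepsilon)$ | $\log(e/\varepsilon)$ |
| $2e^{-u^\gamma}$, $\gamma>1$ | $L$ | $L/\varepsilon^\gamma$ | $\log^{1/\gamma}(e/\varepsilon)$ |

In every case $L\le C\Psi(L)$ and $\Psi_\varepsilon(L+2)\le C\Psi_\varepsilon(L)$.

Given positive integers $k$ and $N$, define the blocks
$$\mathcal B_i=\{2k(i-1)+1,\dots,2k(i-1)+k\},\qquad W_i=(\xi_t)_{t\in\mathcal B_i},\qquad 1\le i\le N.$$
We write $\operatorname{av}_i$ for the average over $t\in\mathcal B_i$.

**Proposition 2.1.** *Let $\{\xi_t\}$ be $(\phi,\mathsf t)$-mixing and let $N$ be a power of two. Suppose $k\ge C\mathsf t\,m_\varepsilon$ and $kN\ge C\mathsf t\,\Psi_\varepsilon(L)$. Then $(W_i)_{i\le N}$ can be coupled with independent copies $(W_i')_{i\le N}$ of $W_1$ so that*
$$\mathbb P\big[\#\{i:W_i\ne W_i'\}>\varepsilon N\big]\le e^{-L}.$$

**Remark 2.1.** The block length need not grow with $N$ or $L$. The proof applies Goldstein's maximal coupling [7] at every node of a dyadic tree. Dyadic recursions are used for scalar sums in [13, 14]. Qualitative approximation by independent blocks in Hamming distance is familiar from ergodic theory [18].

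## 3 Why Is a Different Argument Necessary?

The first obstacle is the union bound. Lemma A.2 shows that an average of bounded mixing variables can be off by a constant, with probability at least $e^{-L}$, until $n$ reaches order $\mathsf t\Psi(L)$. A union bound over $e^d$ directions therefore asks for $n\gtrsim\mathsf t\Psi(d+L)$, even with the best possible scalar inequality.

The exceptional event in Proposition 2.1 is the same for all directions, so its probability is counted once. The union bound is then applied only to independent blocks.

The second obstacle is hidden in $\alpha_{RE}$. Taking a trace gives $\alpha_{RE}\le\alpha_{\mathsf T}b_M^2/(2p)$. If the predictors have unit second moments, then also $\alpha_{RE}\le\alpha_{\mathsf T}/2$, and so
$$b_M/\alpha_{RE}\ge2\sqrt p/\alpha_{\mathsf T}.$$
The error bound of [8] is proportional to this ratio. To obtain dimension free constants, we use tests that depend on the predictors only through signs and clipped residuals.

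## 4 The Main Result

We use the following assumptions.

1. **Stationarity.** The process $\{\xi_t\}_{t\in\mathbb Z}$ is strictly stationary.
2. **Noise.** The conditional law of $\epsilon_t$ given $\mathcal F_{t-1}=\sigma(x_t,\xi_{t-1},\xi_{t-2},\dots)$ is symmetric about zero.
3. **Mixing.** The process $\{\xi_t\}$ is $(\phi,\mathsf t)$-mixing.
4. **Predictors.** There are $\kappa,\sigma,q,M>0$ such that, for every unit vector $v$,
$$\mathbb E|z_1^\top v|\le M\kappa,\qquad\mathbb P\big[|z_1^\top v|\ge\kappa,\ |e_1|\le\sigma\big]\ge q.$$

In [8], the filtration and the mixing condition are stated in terms of the predictors. The proof there treats the scores as martingale differences and applies mixing to functions of $(x_t,\epsilon_t)$. Assumptions 2 and 3 make this explicit.

Assumption 4 is a small-ball condition in the sense of [12], and it allows $\mathfrak w\equiv1$. It holds automatically in the setting of (2). Indeed, with
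$$q_0=\frac{2\alpha_{RE}}{\alpha_{\mathsf T}b_M^2}\in(0,1],$$
one may take $\kappa=b_M\sqrt{q_0/2}$, $\sigma=\mathsf T/2$, $q=q_0/2$ and $M=b_M/\kappa$.

**The estimator.** Let $\Theta$ be a known set of diameter at most $R$ that contains $\beta^*$. Choose $d\ge1$ such that
$$w_\Theta^2\le d,\qquad\sqrt n\,\kappa R/\sigma\le\exp(e^d).\tag{4}$$
Let $N$ be the smallest power of two exceeding $C_1(M/q)^2(d+L)$, where $C_1$ is a large absolute constant. Put $k=\lfloor n/(2N)\rfloor$ and
$$\eta=\frac q{800M},\qquad r_j=2^j\,\frac{400\,\sigma}{q\kappa\sqrt k},\qquad J=\min\{j\ge0:r_j\ge R\}.$$
Let $S_j$ be a maximal $\eta r_j$-separated subset of $\Theta$. Let $\psi_j$ clip a real number to $[-H_j,H_j]$, where $H_j=\sigma+\kappa r_j$. For $\theta,\theta'\in S_j$, define
$$F_{ij}(\theta,\theta')=\operatorname{av}_i\Big[\operatorname{sgn}\big(z_t^\top(\theta'-\theta)\big)\,\psi_j\big(\mathfrak w(x_t)(y_t-x_t^\top\theta)\big)\Big].$$
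We say that $\theta'$ *refutes* $\theta$ at scale $j$ if $\|\theta-\theta'\|\le6r_j$ and $F_{ij}(\theta,\theta')>q\kappa r_j/8$ for more than $N/2$ indices $i$.

Start from any $\hat\theta_J\in\Theta$. For $j=J-1,\dots,0$, let $\hat\theta_j$ be the first point of $S_j$, in a fixed order, that is unrefuted and lies within $3r_j$ of $\hat\theta_{j+1}$. If there is no such point, keep $\hat\theta_{j+1}$. The output is $\hat\beta=\hat\theta_0$.

This construction combines tests between net points [9, 3], median-of-means comparisons [11], and descent through local packings [15]. It uses neither $\phi$ nor $\mathsf t$.

**Proposition 4.1 (The Gaussian rate at an additive sample size).** *Suppose Assumptions 1–4 and (4) hold. There are a constant $C_2=C_2(\phi,M,q)$ and an absolute constant $C$ with the following property. If*
$$n\ge C_2\,\mathsf t\,\big(d+\Psi(L)\big),\tag{5}$$
*then, with probability at least $1-e^{-L}$,*
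$$\|\hat\beta-\beta^*\|\le\frac{CM}{q^2}\,\frac\sigma\kappa\sqrt{\frac{d+L}n}.$$

**Remark 4.1.** The error bound contains no dependence factor. In the setting of (3) we also get $\mathcal R(\hat\beta-\beta^*)\le\rho\|\hat\beta-\beta^*\|$. The second condition in (4) adds at most an iterated logarithm to $d$. For $d\ge s\log(ep/s)$, it holds whenever $\sqrt n\,\kappa R/\sigma\le e^p$.

For the converse, let $1\le s\le p/8$ and $d=s\log(ep/s)$. Let $\Theta$ consist of the $s$-sparse vectors of norm at most $R/2$. Consider all processes that satisfy Assumptions 1–4 with $\mathfrak w\equiv1$, $\kappa=\sigma=M=1$ and $q=1/10$. Let $\mathfrak M$ be the infimum of those $r$ for which some estimator satisfies $\mathbb P[\|\hat\beta-\beta^*\|>r]\le e^{-L}$ for all these processes and all $\beta^*\in\Theta$.

**Proposition 4.2 (Optimality).** *There is $L_0=L_0(\phi)$ such that the following hold for $L\ge L_0$.*

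*(a) For every $n$, $\ \mathfrak M\ge c\min\{R,\sqrt{(d+L)/n}\}$.*

*(b) If $n\le c\,\mathsf t\,\Psi(L)$, then $\mathfrak M=R/2$. That is, no estimator improves on $\hat\beta=0$.*

*(c) For every $K\ge1$ there is $c_K=c_K(\phi)>0$ such that $n\le c_K\mathsf t\,(d+\Psi(L))$ implies*
$$\mathfrak M\ge\min\big\{R/8,\ K\sqrt{(d+L)/n}\big\}.$$

*All three bounds hold already with iid standard Gaussian noise independent of the predictors.*

**Remark 4.2.** By (a), the rate in Proposition 4.1 is optimal. By (b) and (c), neither term in (5) can be reduced. In particular, geometric mixing requires $n\gtrsim L\log L$. The condition that [8] obtains for Markov chains, which is linear in $L$, therefore does not extend to all geometrically mixing processes.

We now return to the convex estimator (2). Put $\Delta=\Phi(\beta^*)\,w(\mathbb B_{\mathcal R})+\sqrt L$ and $\chi=\tau/(\alpha_{\mathsf T}\mathsf T)$. For Huber's loss, $\chi=1$.

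**Proposition 4.3 (The penalized Huber estimator).** *Suppose Assumptions 1–3 and the conditions of Section 2.1 hold. Let $\lambda_n=C_0\tau b_M\,w(\mathbb B_{\mathcal R})/\sqrt n$, where $C_0$ is a large absolute constant. If*
$$n\ge C\Big[(\chi^2+\mathsf t\,m_{q_0})\frac{\Delta^2}{q_0^2}+\mathsf t\,\Psi_{q_0}(L)\Big],\tag{6}$$
*then, with probability at least $1-e^{-L}$, every solution of (2) satisfies*
$$\|\hat\beta_H-\beta^*\|\le\frac{12C_0\tau b_M}{\alpha_{RE}}\frac\Delta{\sqrt n},\qquad\mathcal R(\hat\beta_H-\beta^*)\le\frac\Delta{w(\mathbb B_{\mathcal R})}\|\hat\beta_H-\beta^*\|.$$

**Remark 4.3.** No bound on $\|\beta^*\|$ is needed here. Take the $\ell_1$ penalty and $L\asymp\log p$, and suppress the same constants as [8] does. The error bound is then that of [8], while the sample size falls from $(s\log p)^{1/\gamma+1/2}$ to $s\log p+\Psi(\log p)$. As in [2], the tuning parameter does not depend on the confidence level. This result retains the factor $b_M/\alpha_{RE}$ of Section 3, which Proposition 4.1 removes.

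## 5 Examples

Both examples use $\mathfrak w\equiv1$ and assume the second condition in (4).

We need one standard fact. Let $g$ have iid symmetric coordinates with a fixed law of unit variance, and let $v$ be a unit vector. The inequalities of Khintchine and Jensen give $\mathbb E|g^\top v|\ge\mu:=\mathbb E|g_1|/\sqrt2$. The Paley–Zygmund inequality then gives
$$\mathbb P[|g^\top v|\ge\mu/2]\ge\mu^2/4.\tag{7}$$

**Example 5.1 (Persistent stochastic volatility).** Let $x_t=h_tg_t$ and $\epsilon_t=h_t'\eta_t$. The vectors $g_t$ are iid copies of $g$, and the $\eta_t$ are iid and symmetric, for instance Cauchy. The positive process $(h_t,h_t')$ is stationary, has $\mathbb Eh_t<\infty$, and has mixing coefficients $O(k^{-a})$. The three sequences are independent.

Assumptions 1–3 hold, and (7) gives Assumption 4 with constants independent of $p$. An $s$-sparse parameter is therefore estimated at the Gaussian rate, with probability $1-\delta$, once
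$$n\gtrsim s\log(ep/s)+\delta^{-1/a}.$$
This holds for every $a>0$, even when the coefficients are not summable. Polynomial mixing is outside the scope of [8].

**Example 5.2 (VAR models).** Let $Z_t=B^\top Z_{t-1}+g_t$ be stationary. Suppose that $B$ has $s$-sparse columns and that $\|B^k\|_{\rm op}\le K\varrho^k$, with $K$ and $\varrho<1$ fixed. Suppose also that the coordinates of $g_t$ have a density of bounded variation.

The covariance of $Z_t$ has bounded operator norm. Together with symmetry and (7), this gives Assumption 4 for each equation, with constants independent of $p$.

A shift by $u$ changes the law of $g_t$ by $O(\|u\|_1)$ in total variation. Hence the mixing coefficients of $\{Z_t\}$ are at most a constant times $\mathbb E\|(B^\top)^k(Z_0-Z_0')\|_1\lesssim p\varrho^k$, where $Z_0'$ is an independent copy of $Z_0$. Assumption 3 thus holds with $\gamma=1$ and $\mathsf t\asymp\log p$.

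Take $L=2\log p$. With probability $1-1/p$, all columns of $B$ are estimated with error $O(\sqrt{s\log p/n})$ once $n\gtrsim(s+\log\log p)\log^2p$. We do not claim that this is optimal within the VAR subclass.

## 6 Discussion

Under $\beta$-mixing, the shape of the mixing envelope affects the cost of confidence, while the cost of complexity remains linear. For sparse regression, Propositions 4.1 and 4.2 determine both costs up to constants, under the mild restriction (4).

The estimator of Proposition 4.1 searches over nets and is not computationally efficient. It also takes the constants of Assumption 4 as inputs. The convex estimator has an additive sample size condition too, but its constants depend on the dimension. We do not know whether an efficient estimator can match Proposition 4.1 under the same assumptions. Our coupling also leaves open whether additivity persists under $\alpha$-mixing.

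## Appendix A. Temporal Dependence

### A.1 Proof of Proposition 2.1

We use Goldstein's theorem [7]. Any two laws of sequences in a Polish space admit a coupling with the following property. Simultaneously for every $g$, the probability that the sequences differ at some index $\ge g$ equals the total variation distance between the laws of their tails from index $g$.

The case $N=1$ is trivial. Let $N=2^H$ with $H\ge1$, and put $u=k/\mathsf t\ge1$.

**Step 1. Separate two adjacent groups.** Let $m=2^h$ and $Y=(W_1,\dots,W_m)$. Apply the theorem to the sequence $(W_{m+1},\dots,W_{2m},Y,Y,\dots)$ under two laws. The first is its true law. The second makes $Y$ independent of $(W_{m+1},\dots,W_{2m})$ and keeps both marginals.

The two copies of $Y$ agree almost surely. Let $G\le2^h$ be the last index of disagreement, with $G=0$ if there is none. The time lag between $\mathcal B_m$ and $\mathcal B_{m+g}$ is at least $kg$, so
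$$\mathbb P[G\ge g]\le\phi(ug),\qquad g\ge1.\tag{8}$$

**Step 2. Combine the levels.** Let $Q_h$ be the law under which consecutive groups of $2^h$ blocks are independent, each with its true law. Thus $Q_H$ is the law of the data blocks and $Q_0$ is the iid law.

Couple $Q_{h+1}$ with $Q_h$ using $N_h=N2^{-h-1}$ independent copies of the coupling in Step 1. Glue these couplings along their common marginals. The number $D$ of changed blocks then satisfies
$$D\le\sum_{h=0}^{H-1}D_h,\qquad D_h=\sum_{i=1}^{N_h}G_{h,i}.$$
For each $h$, the variables $G_{h,i}\le2^h$ are independent and satisfy (8). No independence between levels is used.

**Step 3. Exponential envelopes.** Put $A=u^\gamma$. By hypothesis, $A$ is at least a large multiple of $\log(e/\varepsilon)$. By (8),
$$\mathbb Ee^{AG_{h,i}^\gamma/2}\le1+2\sum_{g\ge1}e^{-Ag^\gamma/2}\le1+Ce^{-A/4}.$$
Let $c_h=2^{h(1-\gamma)}$ if $\gamma\le1$, and $c_h=N_h^{1-1/\gamma}$ if $\gamma>1$. Set
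$$V_h=\sum_iG_{h,i}^\gamma,\qquad S=\sum_hc_h,\qquad V=S^{-1}\sum_hc_hV_h.$$
Hölder's inequality with weights $c_h/S$ gives
$$\log\mathbb Ee^{AV/2}\le Ce^{-A/4}S^{-1}\sum_hc_hN_h.\tag{9}$$

Suppose $\gamma\le1$. Then $D\le SV$ and $\sum_hc_hN_h\le CN$. Markov's inequality and (9) give
$$\mathbb P[D>\varepsilon N]\le\exp\{-A\varepsilon N/(4S)\}.$$
For $\gamma<1$ we have $S\le CN^{1-\gamma}$, so this is at most $\exp\{-c\varepsilon(uN)^\gamma\}$. For $\gamma=1$ we have $S=H$, so it is at most $\exp\{-c\varepsilon uN/\log(uN)\}$.

Suppose $\gamma>1$. Then $D_h\le c_hV_h^{1/\gamma}$, so $D\le SV^{1/\gamma}$ by concavity. Also $S\le CN^{1-1/\gamma}$. Thus $D>\varepsilon N$ forces $V>c\varepsilon^\gamma N$. The right side of (9) is at most $Ce^{-A/4}N$, and $A\ge u$. Hence $\mathbb P[D>\varepsilon N]\le\exp(-c\varepsilon^\gamma uN)$.

Each of the three bounds is at most $e^{-L}$ when $uN\ge C\Psi_\varepsilon(L)$.

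**Step 4. Polynomial envelopes.** Put $a'=\min(a,1/2)$ and $\nu=4a+2$. From (8) and $G_{h,i}\le2^h$,
$$\mathbb EG_{h,i}\le Cu^{-a}2^{h(1-a')},\qquad\mathbb EG_{h,i}^2\le Cu^{-a}2^{h(2-a')},\qquad\mathbb EG_{h,i}^\nu\le Cu^{-a}2^{h(\nu-a)}.$$
Hence $\sum_h\mathbb ED_h\le CNu^{-a}\le\varepsilon N/2$. Rosenthal's inequality gives
$$\sum_h\|D_h-\mathbb ED_h\|_{L^\nu}\le C\sum_h\Big[(N_h\mathbb EG_{h,1}^2)^{1/2}+(N_h\mathbb EG_{h,1}^\nu)^{1/\nu}\Big]\le CN\big[u^{-a/2}N^{-a'/2}+(uN)^{-a/\nu}\big].$$
Since $a/\nu\le a'/2\le a/2$, this is at most $CN(uN)^{-a/\nu}$. Markov's inequality yields
$$\mathbb P[D>\varepsilon N]\le C\varepsilon^{-\nu}(uN)^{-a}\le e^{-L}.\qquad\square$$

### A.2 Mixing Processes with Long Runs

The processes in this subsection serve only as inputs to the lower bound. The positivity step in the first lemma follows the induction used for hard-core partition functions and the Lovász local lemma; see [17].

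**Lemma A.1.** *For every sufficiently large integer $J$, there is a stationary $\{0,1\}$-valued process $\zeta$ with $\beta_{\rm mix}(k)\le e^{-k}$, $\ \mathbb P[\zeta_0=1]\le1/2$, and*
$$\mathbb P[\zeta_1=\dots=\zeta_{4^J}=1]\ge\tfrac18\exp(-64\cdot4^J/J).$$

*Proof.* **Step 1. Define signed measures.** For $0\le j\le J$, put
$$n_j=2^{J+j},\qquad K_j=1+j/8,\qquad a_j=\exp(-8n_j/K_j).$$
Let $M_j$ be the largest power of two not exceeding $K_j$, and let $l_j=n_j/M_j$. Then $l_j\ge2^J$ and $a_j\le e^{-4l_j}$.

A *tile* of level $j$ is any interval $I$ of $n_j$ integers. Divide it into $M_j$ consecutive *cells* of length $l_j$, and write $a_I=a_j$. Define a signed measure on $\{0,1\}^I$ by
$$\nu_I=a_I\bigotimes_{\text{cells of }I}(\delta_{\mathbf 1}-\delta_{\mathbf 0}).$$
Its total variation norm is $2^{M_j}a_j$. Summing out all coordinates of any one cell gives the zero measure.

For a finite interval $\Lambda$, define
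$$\mu_\Lambda=\sum_{\mathcal T}\Big(\bigotimes_{I\in\mathcal T}\nu_I\Big)\otimes\delta_{\mathbf 0}.$$
Here $\mathcal T$ ranges over families of disjoint tiles in $\Lambda$, and the last factor acts on the uncovered sites. Only the empty family contributes to the total mass, which is therefore one.

**Step 2. Compare a tile with smaller tiles.** Fix $\omega\in\{0,1\}^\Lambda$. Call a tile *full* if $\omega\equiv1$ on it. Call it *defective* if $\omega$ is constant on each cell and vanishes on $z\ge1$ cells. At $\omega$, a full tile has weight $a_I$ and a defective tile has weight $(-1)^za_I$. All other tiles have weight zero.

Let $I$ be defective of level $j$. Let $\mathcal D(I)$ consist of the maximal dyadic subintervals of $I$ on which $\omega\equiv1$. These are full tiles. A member at depth $i$ has level $j-i$, where $1\le i\le\log_2M_j$.

The sibling of each member contains a zero cell, so there are at most $z$ members at each depth. Summing over the members of $\mathcal D(I)$ gives
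$$\sum2^{-i}=1-z/M_j\le1-z/K_j,\qquad\sum i2^{-i}\le2z.$$
Since $K_{j-i}\ge K_j/2$, we have $1/K_{j-i}\le1/K_j+i/(4K_j^2)$. Therefore
$$\sum\frac{n_{j-i}}{K_{j-i}}\le\frac{n_j}{K_j}-\frac{z\,n_j}{2K_j^2}.$$
It follows that $\vartheta_I=(-1)^za_I\big/\prod_{I'\in\mathcal D(I)}a_{I'}$ satisfies $|\vartheta_I|\le\vartheta:=\exp(-2^J/K_J^2)$.

**Step 3. Prove positivity.** In each family that contributes to $\mu_\Lambda(\omega)$, replace every defective tile $I$ by $\mathcal D(I)$. This produces a partition $\mathcal P$ of $\{t:\omega_t=1\}$ into full tiles. Grouping the families by $\mathcal P$ gives
$$\mu_\Lambda(\omega)=\sum_{\mathcal P}Z(\mathcal P)\prod_{I\in\mathcal P}a_I,\qquad Z(\mathcal P)=\sum_{\mathcal I}\prod_{I\in\mathcal I}\vartheta_I.\tag{10}$$
Here $\mathcal I$ ranges over families of disjoint defective tiles $I$ with $\mathcal D(I)\subset\mathcal P$.

Let $Z_t$ be the last sum restricted to tiles ending at or before $t$. Then $Z_t=1$ to the left of $\Lambda$, and
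$$Z_t=Z_{t-1}+\sum_{I\text{ ending at }t}\vartheta_IZ_{t-|I|},$$
where the sum has at most $J+1$ terms.

Put $\varepsilon_0=1/(2n_J)$. We claim that $Z_t\ge(1-\varepsilon_0)Z_{t-1}>0$ for all $t$. If this holds before time $t$, then $0<Z_{t-|I|}\le(1-\varepsilon_0)^{-n_J}Z_{t-1}\le2Z_{t-1}$. For large $J$ we have $2(J+1)\vartheta\le\varepsilon_0$, which proves the claim at time $t$.

Hence $Z(\mathcal P)\ge(1-\varepsilon_0)^{|\Lambda|}$, and $\mu_\Lambda$ is a probability measure.

**Step 4. Construct the process.** The marginal of $\mu_\Lambda$ on an interval $F$ involves only families in which every tile meets $F$. It therefore does not depend on $\Lambda$, once $\Lambda$ contains the $n_J$-neighborhood of $F$. These marginals are consistent and translation invariant, so they define a stationary process $\zeta$.

Take $\Lambda=[1-n_J,2n_J]$, and let $\omega$ be the indicator of $[1,n_J]$. Keep only the one-tile partition in (10). This gives $\mathbb P[\zeta_1=\dots=\zeta_{n_J}=1]\ge a_J/8$, which implies the stated bound.

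**Step 5. Bound the mixing coefficients.** For large $J$ and every $k\ge0$,
$$\sum_{j:\,l_j>k/2}n_j2^{M_j}a_j\le e^{-k}(J+1)4^J2^{K_J}e^{-2^{J+1}}\le e^{-k}/3.\tag{11}$$
The families that contain a given tile $I$ contribute $\mu_{\Lambda'}\otimes\nu_I\otimes\mu_{\Lambda''}$, where $\Lambda'$ and $\Lambda''$ are the parts of $\Lambda$ on either side of $I$. By Step 3, this contribution has the same norm as $\nu_I$. Summing over the tiles that contain $0$, and using (11) with $k=0$, gives $\mathbb P[\zeta_0=1]\le1/3$.

Now let $k\ge1$, and cut a large $\Lambda$ between $\lfloor k/2\rfloor$ and $\lfloor k/2\rfloor+1$. The families with no tile across the cut sum to a product of two probability measures.

A tile across the cut with $l_j\le k/2$ has a cell inside $[1,k-1]$. Its contribution vanishes when these coordinates are summed out. By (11), the other tiles across the cut contribute total norm at most $e^{-k}/3$.

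Thus the law of any finite part of the past and future is within $e^{-k}/3$ of a product law. It is then within $e^{-k}$ of the product of its own marginals. Letting the finite parts increase completes the proof. $\square$

We also need a device for repeating observations. Let $u_0$ solve $\phi(u_0)=1$, and put $m=\lceil u_0\mathsf t\rceil$. For iid uniform variables $U_i$, let $\iota(t)$ be the index of the largest of $U_{t-m+1},\dots,U_t$.

If $(g_i)$ is iid and independent of $(U_i)$, then $(g_{\iota(t)})$ is stationary, and its mixing coefficients vanish for $k\ge m$. It is therefore $(\phi,\mathsf t)$-mixing. Let $\mathcal N$ be the number of distinct values among $\iota(1),\dots,\iota(n)$. Since $\mathbb P[\iota(t+1)\ne\iota(t)]\le2/(m+1)$,
$$\mathbb E\mathcal N\le1+Cn/\mathsf t.\tag{12}$$

**Lemma A.2.** *If $L\ge L_0(\phi)$ and $n\le c\,\mathsf t\,\Psi(L)$, there is a $(\phi,\mathsf t)$-mixing binary process with $\mathbb P[\zeta_0=1]\le1/2$ and $\mathbb P[\zeta_1=\dots=\zeta_n=1]\ge3e^{-L}$.*

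*Proof.* **Polynomial envelopes and $\gamma<1$.** Let the $b_i$ be iid Bernoulli variables with mean $\pi=\min\{1,\phi(2n/\mathsf t)\}/(4n)$. Put $\zeta_t=\max_{t-2n<i\le t}b_i$. Then $\mathbb P[\zeta_0=1]\le1/2$, and $\beta_{\rm mix}(k)=0$ for $k\ge2n$.

Setting $b_i=0$ for all $i\le0$ makes the future independent of the past, and changes it with probability at most $2n\pi$. Hence $\beta_{\rm mix}(k)\le4n\pi\le\phi(k/\mathsf t)$ for $k<2n$.

A success in $[1-n,0]$ produces the run. This has probability at least $n\pi/2$, which is at least $3e^{-L}$ for small $c$ and large $L_0$.

**The case $\gamma>1$.** Put $\zeta_t=b_{\iota(t)}$, where the $b_i$ are fair coins. By Jensen's inequality and (12), the run has probability $\mathbb E2^{-\mathcal N}\ge2^{-1-Cn/\mathsf t}\ge3e^{-L}$.

**The case $\gamma=1$.** Take the largest $J$ with $64\cdot4^J/J\le L/2$. Then $4^J\gtrsim L\log L$, so $4^J\ge1+4n/\mathsf t$ for small $c$. Let $\zeta$ be given by Lemma A.1. If $\mathsf t\le2$, this process suffices.

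If $\mathsf t>2$, use the stationary process $\zeta_{\Gamma(t)}$. Here $\Gamma$ is an independent two-sided walk with $\Gamma(0)=0$ and iid Bernoulli$(2/\mathsf t)$ increments. Given $\Gamma(k)=i$, the past and the future keep their unconditional laws, and their joint law is within $e^{-i}$ of the product. The new mixing coefficient is therefore at most $\mathbb Ee^{-\Gamma(k)}\le e^{-k/\mathsf t}$.

Finally, $\Gamma(n)\le4n/\mathsf t$ with probability at least $1/2$. So the run has probability at least $e^{-L/2}/16\ge3e^{-L}$. $\square$

## Appendix B. Proofs of Propositions

### B.1 Proof of Proposition 4.1

Assumption 4 implies $M\ge q$, so $\eta\le1/800$. By (5), $k/\mathsf t$ exceeds any prescribed constant depending on $\phi$ and $q$, and $kN\ge n/4$. Thus $r_0$ is at most the asserted error bound. It suffices to show that $\|\hat\theta_0-\beta^*\|\le r_0$.

**Step 1. Count the relevant tests.** For $0\le j<J$, fix $\theta_j^*\in S_j$ within $\eta r_j$ of $\beta^*$. Put
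$$A_j=\{\theta\in S_j:\|\theta-\beta^*\|\le7r_j\}.$$
Since $\beta^*\in\Theta$, Sudakov's inequality [19] gives
$$c\,\eta r_j\sqrt{\log|A_j|}\le w(A_j-\beta^*)\le7r_jw_\Theta.$$
By (4), $J\le3e^d$. The number of pairs $(j,\theta)$ with $\theta\in A_j\setminus\{\theta_j^*\}$ is therefore at most $\exp(Cd/\eta^2)$, with $C$ absolute.

**Step 2. Analyze one block.** Fix such a pair, and put $v=(\theta_j^*-\theta)/\|\theta_j^*-\theta\|$. Call block $i$ *good* for the pair if all three of the following hold:
$$\big|\operatorname{av}_i[\operatorname{sgn}(z_t^\top v)\psi_j(e_t)]\big|\le q\kappa r_j/32,\tag{13}$$
$$\operatorname{av}_i|z_t^\top(\theta_j^*-\beta^*)|\le q\kappa r_j/32,\tag{14}$$
$$\operatorname{av}_i\mathbf 1(|z_t^\top v|\ge\kappa,\ |e_t|\le\sigma)\ge q/2.\tag{15}$$

By Assumption 2, the summands in (13) are martingale differences bounded by $H_j$. By Chebyshev's inequality, (13) fails with probability at most
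$$\frac{32^2H_j^2}{kq^2\kappa^2r_j^2}\le\frac{2048}{400^2}+\frac{2048}{kq^2}\le\frac1{25}.$$

By Markov's inequality, (14) fails with probability at most $32M\eta/q=1/25$.

The average in (15) has mean at least $q$. With $u=k/\mathsf t$, its variance is at most
$$\frac1k\Big(1+2\sum_{l=1}^{k-1}\beta_{\rm mix}(l)\Big)\le\frac1k+\frac2u\int_0^u\min\{1,\phi(x)\}\,dx.$$
This tends to zero as $u\to\infty$. So (15) also fails with probability at most $1/25$. Altogether, a block is bad with probability less than $1/8$.

**Step 3. Treat all tests together.** Apply Proposition 2.1 with $\varepsilon=1/8$ and with $L+1$ in place of $L$.

Consider first the independent blocks $W_i'$. By Hoeffding's inequality, more than $N/4$ of them are bad for a given pair with probability at most $e^{-N/32}$. By Step 1 and the choice of $N$, the sum of these probabilities over all pairs is at most $e^{-L}/2$.

The coupling changes at most $N/8$ blocks, except with probability $e^{-L}/2$. Hence, with probability at least $1-e^{-L}$, every pair has at least $5N/8$ good blocks in the original sample. We work on this event.

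**Step 4. Determine the outcome of the tests.** Note that $\mathfrak w(x_t)(y_t-x_t^\top\theta)=e_t+z_t^\top(\beta^*-\theta)$, and that $\psi_j$ is nondecreasing and 1-Lipschitz.

Any point that could refute $\theta_j^*$ lies in $A_j\setminus\{\theta_j^*\}$. For such a point $\theta$, (13) and (14) give $|F_{ij}(\theta_j^*,\theta)|\le q\kappa r_j/16$ on every good block. So $\theta_j^*$ is unrefuted.

Next let $\theta\in S_j$ satisfy $r_j<\|\theta-\beta^*\|\le5r_j$. Then $r_j/2\le\|\theta-\theta_j^*\|\le6r_j$. The function $\psi_j$ is monotone and equals the identity on $[-H_j,H_j]$, so
$$\operatorname{sgn}(z_t^\top v)\big[\psi_j(e_t+z_t^\top(\theta_j^*-\theta))-\psi_j(e_t)\big]\ge\frac{\kappa r_j}2\,\mathbf 1(|z_t^\top v|\ge\kappa,\ |e_t|\le\sigma).$$
On every good block, (13)–(15) now give
$$F_{ij}(\theta,\theta_j^*)\ge q\kappa r_j\Big(\frac14-\frac1{16}\Big)>\frac{q\kappa r_j}8.$$
So $\theta_j^*$ refutes $\theta$.

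**Step 5. Descend through the scales.** Initially $\|\hat\theta_J-\beta^*\|\le R\le r_J$. Suppose that $\|\hat\theta_{j+1}-\beta^*\|\le r_{j+1}=2r_j$.

Then $\theta_j^*$ is an unrefuted point within $3r_j$ of $\hat\theta_{j+1}$. So the procedure selects an unrefuted $\hat\theta_j$, and this point lies within $5r_j$ of $\beta^*$. By Step 4, it lies within $r_j$ of $\beta^*$. Induction completes the proof. $\square$

### B.2 Proof of Proposition 4.2

Throughout, the noise is iid $N(0,1)$ and the vectors $g_i$ are iid $N(0,I_p)$. These sequences are independent of each other and of $\zeta$ and $(U_i)$.

We use three designs: $x_t=g_t$, $\ x_t=g_{\iota(t)}$ and $x_t=(1-\zeta_t)g_t$. Adjoining an independent iid sequence does not increase mixing coefficients, so Assumptions 1–3 hold. Assumption 4 holds because, for a standard normal $Z$, we have $\mathbb E|Z|\le1$ and $\frac12\mathbb P[|Z|\ge1]\,\mathbb P[|Z|\le1]>1/10$.

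The sparse Varshamov–Gilbert lemma [5] gives a set $\mathcal V$ of $s$-sparse unit vectors with mutual distances at least $1/\sqrt2$ and $\log|\mathcal V|\ge c_1d$. Let $\beta^*$ be uniform on $r\mathcal V$, where $r\le R/2$, and let $\mathsf I$ be its mutual information with the data. By Fano's inequality, every estimator has error greater than $r/4$ with probability at least $1-(\mathsf I+\log2)/(c_1d)$. Hence
$$\mathsf I\le c_1d/4\ \text{ and }\ d\ge4/c_1\quad\Longrightarrow\quad\mathfrak M\ge r/4.\tag{16}$$

**Part (a).** Take $x_t=g_t$. Then $\mathsf I\le nr^2/2$. So (16) gives $\mathfrak M\ge c\min\{R,\sqrt{d/n}\}$ when $d\ge4/c_1$.

Next let $v_1$ be a coordinate vector. The parameters $\pm rv_1$ give laws with Kullback–Leibler divergence $2nr^2$. By the Bretagnolle–Huber inequality [4], any test between them errs with probability at least $\frac14e^{-2nr^2}$ under one of the two. For $r=\min\{R/2,\sqrt{L/(4n)}\}$ and $L\ge3$, this exceeds $e^{-L}$. Hence $\mathfrak M\ge r$. This bound also covers the case $d<4/c_1$.

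**Part (b).** Take $x_t=(1-\zeta_t)g_t$, with $\zeta$ from Lemma A.2. On an event of probability at least $3e^{-L}$, all predictors vanish and the data do not depend on $\beta^*$. For one of the parameters $\pm(R/2)v_1$, the error is therefore at least $R/2$ with probability at least $\frac32e^{-L}$. The zero estimator shows that $\mathfrak M\le R/2$.

**Part (c).** Let $D_K$ be a large constant. If $d\le D_K\Psi(L)$, the claim follows from (b), provided $c_K$ is small.

Otherwise $d\ge\max\{D_K,L\}$ and $n\le2c_K\mathsf t\,d$. Take $x_t=g_{\iota(t)}$ and $r=\min\{R/2,\,4K\sqrt{(d+L)/n}\}$. Reveal the design and the map $\iota$, both of which are independent of $\beta^*$.

If $g_i$ is used $m_i$ times, the corresponding responses have the sufficient statistic $\sqrt{m_i}\,g_i^\top\beta^*+N(0,1)$. Apply the Gaussian entropy bound, then Jensen's inequality over $g_i$, and then $\log(1+x)\le\sqrt x$. This gives
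$$\mathsf I\le\mathbb E\sum_i\tfrac12\log(1+m_ir^2)\le\frac r2\,\mathbb E\sum_i\sqrt{m_i}\le\frac r2\sqrt{n\,\mathbb E\mathcal N}.$$
By (12), the right side is at most $2Kd\sqrt{2(D_K^{-1}+Cc_K)}$. Choose $D_K$ large and then $c_K$ small. Then (16) applies and proves the claim. $\square$

### B.3 Proof of Proposition 4.3

Put $\rho=\Delta/w(\mathbb B_{\mathcal R})$ and $U=\mathbb B_2\cap\rho\mathbb B_{\mathcal R}$. Then $\rho\ge\Phi(\beta^*)$ and $w(U)\le\Delta$. Write
$$\mathcal E(v)=\mathcal L_n(\beta^*+v)-\mathcal L_n(\beta^*)-\nabla\mathcal L_n(\beta^*)^\top v\ge0.$$

**Step 1. The deviation condition.** We have $\nabla\mathcal L_n(\beta^*)=-n^{-1}\sum_t\mathfrak w(x_t)\ell'(e_t)z_t$. By Assumption 2 and Azuma's inequality, the process $X_v=\nabla\mathcal L_n(\beta^*)^\top v$ satisfies
$$\|X_v-X_{v'}\|_{\psi_2}\le K_0\|v-v'\|,\qquad K_0=C\tau b_M/\sqrt n.$$
For a process with such increments and $X_0=0$, Talagrand's comparison theorem [19, Sections 8.5–8.6] gives
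$$\sup_{v\in U}|X_v|\le CK_0\Big(w(U)+x\sup_{v\in U}\|v\|\Big)$$
with probability at least $1-2e^{-x^2}$. Take $x^2=L+2$, and choose $C_0$ large. By homogeneity, with probability at least $1-e^{-L}/3$,
$$|X_v|\le\frac{\lambda_n}2\max\{\mathcal R(v),\rho\|v\|\}\quad\text{for all }v.\tag{17}$$

**Step 2. The restricted eigenvalue condition.** For $v\in U$, let
$$f_v(\xi_t)=b_M^{-2}\,\mathfrak w(x_t)(z_t^\top v)^2\,\mathbf 1(|\epsilon_t|\le\mathsf T/2)\in[0,1].$$
For unit vectors, $\mathbb Ef_v\ge q_0$. Let $N$ be the smallest power of two exceeding $C\Delta^2/q_0^2$, and let $k=\lfloor n/(2N)\rfloor$. By (6), Proposition 2.1 applies with $\varepsilon=q_0/4$ and with $L+2$ in place of $L$.

At each fixed position within a block, the independent blocks supply $N$ iid observations $\xi_i'$, with weighted predictors $z_i'$. Symmetrization and contraction give
$$\mathbb E\sup_{v\in U}\frac1N\sum_i\big(\mathbb Ef_v-f_v(\xi_i')\big)\le\frac C{Nb_M}\,\mathbb E\sup_{v\in U}\sum_i\omega_i\,v^\top z_i'\le\frac{Cw(U)}{\sqrt N},$$
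where the $\omega_i$ are iid standard normal. The last inequality holds because $\sum_i\omega_iz_i'$ is conditionally Gaussian with covariance at most $Nb_M^2I_p$.

Averaging over the $k$ positions gives the same bound for block averages. Now apply the bounded differences inequality to the $N$ independent blocks. With probability at least $1-e^{-L}/3$, the average of $f_v$ over these blocks is at least $3q_0/4$ for all unit $v\in U$.

Returning to the original blocks costs at most $q_0/4$, except with probability $e^{-L}/3$. The blocks contain at least $n/4$ observations, and $f_v\ge0$. Hence
$$\frac1n\sum_{t=1}^nf_v(\xi_t)\ge q_0/8\quad\text{for all unit }v\in U.$$

If $\|v\|\le\mathsf T/(2b_M)$ and $|\epsilon_t|\le\mathsf T/2$, then both $e_t$ and $e_t-z_t^\top v$ lie in $[-\mathsf T,\mathsf T]$. Use the strong convexity of $\ell$ for these $t$, and its convexity for the others. This gives
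$$\mathcal E(v)\ge\frac{\alpha_{RE}}8\|v\|^2\quad\text{whenever }\mathcal R(v)\le\rho\|v\|\text{ and }\|v\|\le\frac{\mathsf T}{2b_M}.\tag{18}$$

**Step 3. The deterministic argument.** We localize as in [10, 8]. Let $v$ be such that the objective in (2) is no larger at $\beta^*+v$ than at $\beta^*$. By (17),
$$0\le\mathcal E(v)\le\lambda_n\big[\mathcal R(\beta^*)-\mathcal R(\beta^*+v)\big]+\frac{\lambda_n}2\max\{\mathcal R(v),\rho\|v\|\}.$$
If $\mathcal R(v)>\rho\|v\|$, this inequality places $v$ in $\mathcal C(\beta^*)$, which contradicts $\rho\ge\Phi(\beta^*)$. Hence $\mathcal R(v)\le\rho\|v\|$, and $\mathcal E(v)\le\frac32\lambda_n\rho\|v\|$.

If also $\|v\|\le\mathsf T/(2b_M)$, then (18) yields
$$\|v\|\le\frac{12\lambda_n\rho}{\alpha_{RE}}=\frac{12C_0\tau b_M\Delta}{\alpha_{RE}\sqrt n}<\frac{\mathsf T}{2b_M}.$$
The last inequality uses the term in (6) that contains $\chi$.

The vectors $v$ under consideration form a convex set containing zero. We have shown that none of them has norm $\mathsf T/(2b_M)$, so none has larger norm. Both bounds therefore apply to $v=\hat\beta_H-\beta^*$. $\square$

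## References

[1] D. Bartl and S. Mendelson. Do we really need the Rademacher complexities? arXiv:2502.15118.

[2] P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.

[3] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[4] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.

[5] P. Rigollet and J.-C. Hütter. *High-Dimensional Statistics*. MIT lecture notes, Chapter 4.

[6] J. Fan, Y. Guo and B. Jiang. Adaptive Huber regression on Markov-dependent data. arXiv:1904.09027.

[7] S. Goldstein. Maximal coupling. *Z. Wahrsch. Verw. Gebiete*, 1979.

[8] S. Halder and G. Michailidis. Robust estimation of sparse, high dimensional time series with polynomial tails. arXiv:2211.07558.

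[9] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

[10] P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.*, 2017.

[11] G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.

[12] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[13] F. Merlevède, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, 2009.

[14] F. Merlevède, M. Peligrad and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields*, 2011.

[15] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023.

[16] A. Roy, K. Balasubramanian and M. Erdogdu. On empirical risk minimization with dependent and heavy-tailed data. *NeurIPS*, 2021.

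[17] A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 2005.

[18] P. Shields. *The Ergodic Theory of Discrete Sample Paths*. American Mathematical Society, 1996.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] D. Wang and R. Tsay. Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.*, 2023.

[21] K. C. Wong, Z. Li and A. Tewari. Lasso guarantees for β-mixing heavy-tailed time series. *Ann. Statist.*, 2020.

[22] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.

[23] I. Ziemann, S. Tu, G. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
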